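\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\ccone}{\mathcal{C}}
\newcommand{\spindle}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\LP}{\operatorname{LP}}
\newcommand{\MIP}{\operatorname{MIP}}

\begin{document}
\title{Lower Bounds on Proximity and Flatness\\ for Integral Right Hand Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $A$ be an integral matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value, and let $b$ be integral.
Paat, Weismantel, and Weltge conjectured that the distance between optimal solutions of a mixed-integer program over $Ax\le b$ and of its linear relaxation is bounded by a function of $\Delta$ alone.
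We disprove this conjecture, already for $\Delta=2$ and a single continuous variable.
In fact, the bound $n\Delta$ of Cook, Gerards, Schrijver, and Tardos has the right order for every $\Delta\ge2$.
For large $\Delta$ the distance can exceed $(n-4)\Delta/2$, and we prove a matching upper bound for strictly modular and for bimodular matrices.
We also give a polynomial lower bound for the flatness question in pure integer programming: a lattice-free polytope with integral $b$ and maximal minors at most $\Delta$ can have lattice width greater than $\sqrt{\Delta}/2-2$.
\end{abstract}

\section{Introduction.}

Let $A\in\Z^{m\times n}$ have rank $n$, and let $b\in\Q^m$ and $c\in\Q^n$. We write
\begin{align*}
\poly(A,b)&:=\{x\in\R^n:\ Ax\le b\},\\
\LP(A,b,c)&:=\max\{c^\top x:\ x\in\poly(A,b)\}.
\end{align*}
A set $J\subseteq[n]:=\{1,\ldots,n\}$ of integer variables determines the mixed-integer program
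\[
\MIP_J(A,b,c):=\max\{c^\top x:\ x\in\poly(A,b),\ x_j\in\Z\text{ for all }j\in J\}.
\]
The program is \emph{pure} if $J=[n]$.
The \emph{proximity} question asks for the distance from an optimal vertex of the linear program to a closest optimal solution of the mixed-integer program.
The \emph{flatness} question asks how wide $\poly(A,b)$ can be if it contains no integer point.
We study both in terms of the parameters
\[
\Delta_k(A):=\max\{|\det M|:\ M\text{ is a $k\times k$ submatrix of }A\},\qquad
\Delta(A):=\max_{k\in[n]}\Delta_k(A).
\]
The basic answer to the first question is due to Cook, Gerards, Schrijver, and Tardos.

\begin{theorem}[\cite{CGST1986}; see also \cite{PWW2020}]\label{thm:cook}
Let $x^*$ be an optimal vertex of $\LP(A,b,c)$.
If $\MIP_J(A,b,c)$ is feasible, then it has an optimal solution $z^*$ with
$\|x^*-z^*\|_\infty\le n\cdot\Delta(A)$.
\end{theorem}

An example of Lov\'asz~\cite[Section 17.2]{Schrijver1986} shows that the factor $n$ is needed, but its right hand side is fractional.
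For integral $b$, Paat, Weismantel, and Weltge~\cite{PWW2020} replaced $n$ by the number of integer variables, and they conjectured that this factor can be dropped as well.
They compare two arbitrary sets of integer variables. When one of the sets is empty, their conjecture reads as follows.

\begin{conjecture}[\cite{PWW2020}]\label{conj:pww}
There is a function $f$ such that, for all $b\in\Z^m$ and all $J\subseteq[n]$, the bound in Theorem~\ref{thm:cook} can be replaced by $f(\Delta(A))$.
\end{conjecture}

The evidence for Conjecture~\ref{conj:pww} comes from pure programs.
There, bounds free of $n$ hold for knapsack polyhedra~\cite{AHO2020}, for corner polyhedra~\cite{ACHW2021}, and for \emph{bimodular} matrices, those with $\Delta_n(A)\le2$~\cite{VC2009}.
They also hold for \emph{strictly $\delta$-modular} matrices, those of the form $TB$ with $T$ totally unimodular and $B$ square and integral with $|\det B|=\delta$~\cite{CKPW2022,NSZ2022}.
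For arbitrary pure programs with integral $b$ and $n\ge2$, Celaya, Kuhlmann, Paat, and Weismantel~\cite{CKPW2022} proved
\begin{equation}\label{eq:ckpw}
\|x^*-z^*\|_\infty<\frac n2\cdot\Delta_{n-1}(A),
\end{equation}
and later lowered $n/2$ to $(4n+2)/9$~\cite{CKPW2024}.
They suggested that their technique applies in the other settings where that of Cook et al.\ is used, one of which is mixed-integer programming.
Recent sharp bounds for programs in standard form appear in~\cite{AAJO2026,KX2026}.

Our main result is that Conjecture~\ref{conj:pww} is false.
One continuous variable is enough to restore the full order $n\Delta$, for every $\Delta\ge2$.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\Delta\ge2$ be integers.
There exist $A\in\Z^{n\times n}$ with $\Delta(A)\le\Delta$, vectors $b,c\in\Z^n$, and a set $J$ with $|J|=n-1$ such that $\LP(A,b,c)$ and $\MIP_J(A,b,c)$ have unique optimal solutions $x^*$ and $z^*$, and
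\[
\|x^*-z^*\|_\infty\ge\frac{n-2}{2}\cdot\left\lfloor\frac\Delta2\right\rfloor.
\]
\end{theorem}

Hence both Theorem~\ref{thm:cook} and the bound of~\cite{PWW2020} are tight up to a constant factor when $b$ is integral.
If $\Delta(A)=1$, then $x^*$ is integral, so the range of $\Delta$ is best possible.
The construction starts from Lov\'asz's example; see Section~\ref{sec:main}.
A continuous variable supplies the fractional right hand sides, and it enters with alternating signs so that the subdeterminants stay small.

We next turn to the constant.
The constant $1/2$ in~\eqref{eq:ckpw} is not optimal for pure programs.
For mixed-integer programs it cannot be lowered, and it is the correct constant for the two classes of matrices named above.

\begin{theorem}\label{thm:half}
~
\begin{enumerate}
\item Let $n\ge2$, let $A$ be strictly $\delta$-modular for some $\delta$ or bimodular, and let $b\in\Z^m$.
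Let $x^*$ be an optimal vertex of $\LP(A,b,c)$.
If $\MIP_J(A,b,c)$ is feasible, then it has an optimal solution $z^*$ with
\[
\|x^*-z^*\|_\infty<\frac n2\cdot\Delta_{n-1}(A).
\]
\item Let $n\ge5$ be odd and let $\Delta\ge6n$ be even.
There exist a strictly $2$-modular $A\in\Z^{n\times n}$ with $\Delta_{n-1}(A)=\Delta(A)=\Delta$, vectors $b,c\in\Z^n$, and a set $J$ with $|J|=n-1$ such that the optimal solutions $x^*$ and $z^*$ are unique and
\[
\|x^*-z^*\|_\infty>\frac{n-4}{2}\cdot\Delta.
\]
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.
By Part~2, the bound of~\cite{CKPW2024} fails for mixed-integer programs for every odd $n\ge41$.

Our last result concerns flatness, and it involves no continuous variables.
A polytope $\poly\subseteq\R^n$ is \emph{lattice-free} if $\poly\cap\Z^n=\emptyset$. Its \emph{lattice width} is
\[
w(\poly):=\min_{\chi\in\Z^n\setminus\{\zero\}}\ \max_{x,x'\in\poly}\ \chi^\top(x-x').
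\]
Lattice-free polytopes have width at most nearly linear in $n$~\cite{RR2023}.
For integral $b$, it is asked in~\cite{CKPW2024,HKW2022} whether their width is bounded by a function of $\Delta_n(A)$ alone.
Bounds linear in $\Delta_n(A)$ are known for simplices~\cite{GV2016,HKW2022}, for certain pyramids~\cite{HKW2022}, and for strictly modular matrices~\cite{CKPW2024,NSZ2022}.

If only the rows of $A$ are allowed as directions, then linear growth is necessary, as the interval $1\le\Delta x\le\Delta-1$ shows.
That interval has lattice width below $1$, however.
For the lattice width we are aware only of logarithmic lower bounds.
One is given by the simplex $\{x:\ 2x\ge\one,\ \one^\top x\le n-1\}$, which has $\Delta_n(A)=2^n$ and width $n/2-1$.
We show that the growth is at least polynomial.

\begin{theorem}\label{thm:width}
Let $\Delta\ge9$.
There exist $n<3\Delta$, a matrix $A\in\Z^{m\times n}$ with $\Delta_n(A)\le\Delta$, and $b\in\Z^m$ such that $\poly(A,b)$ is a full-dimensional lattice-free polytope and
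\[
w(\poly(A,b))>\frac{\sqrt\Delta}{2}-2.
\]
\end{theorem}

In particular, no flatness bound for integral $b$ can be polylogarithmic in $n$ and $\Delta_n(A)$.
The polytope consists of circulations in a grid on the projective plane; see Section~\ref{sec:width}.

We do not decide the pure case of Conjecture~\ref{conj:pww}, since our proximity examples need their continuous variable.
We also leave open whether Part~1 of Theorem~\ref{thm:half} holds for all matrices, and whether the exponent $1/2$ in Theorem~\ref{thm:width} is optimal.

\subsection{Preliminaries and notation.}

For $I\subseteq[m]$, the rows of $A$ and the entries of $b$ indexed by $I$ form $A_I$ and $b_I$, and $a_i^\top$ is the $i$-th row of $A$.
If the rows of $A_I$ are linearly independent, then $\gcd A_I$ is the greatest common divisor of their $|I|\times|I|$ minors, with $\gcd A_\emptyset=1$.
A \emph{basis} is a set of $n$ indices of linearly independent rows.
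The \emph{slack vector} of a point $x$ is $b-Ax$.
We write $\poly$ for $\poly(A,b)$, and call a point \emph{feasible} if it is feasible for $\MIP_J(A,b,c)$.

We use Meyer's theorem~\cite{Meyer1974} that the convex hull of the feasible points is a polyhedron.
It implies that a feasible mixed-integer program with a bounded relaxation has an optimal solution.
It also lets us describe examples without writing down their objective vectors.

\begin{lemma}\label{lem:lex}
Let $A\in\Z^{n\times n}$ be invertible and let $b\in\Z^n$.
Suppose that $z^*$ has the lexicographically smallest slack vector among all feasible points.
Then there exists $c\in\Z^n$ such that $A^{-1}b$ is the unique optimal solution of $\LP(A,b,c)$ and $z^*$ is the unique optimal solution of $\MIP_J(A,b,c)$.
\end{lemma}

\begin{proof}
The convex hull of the slack vectors of the feasible points is a polyhedron contained in $\R^n_{\ge0}$.
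Its vertices are slack vectors of feasible points, and $b-Az^*$ is the lexicographically smallest vertex.
Let $\omega:=(M^{n-1},\ldots,M,1)^\top$ for a large integer $M$.
Then $b-Az^*$ is the only vertex minimizing $\omega^\top s$, and $\omega$ is positive on every nonzero recession direction.
So $b-Az^*$ is the only minimizer over the polyhedron.

Set $c:=A^\top\omega$. Maximizing $c^\top x$ is the same as minimizing $\omega^\top(b-Ax)$.
Over the feasible points the only minimizer is $z^*$, and over $\poly$ it is $A^{-1}b$.
\qed
\end{proof}

For the upper bound we use the cone of Cook et al.\ and the spindle of~\cite{CKPW2022}.
Given $d\in\R^n$, let $\ccone(d)$ be the set of all $x$ such that, for each $i\in[m]$, the number $a_i^\top x$ is zero or has the same sign as $a_i^\top d$.
Let
\[
\spindle(d):=\ccone(d)\cap(d-\ccone(d)).
\]
Thus $h\in\spindle(d)$ if and only if each $a_i^\top h$ lies between $0$ and $a_i^\top d$.
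Consequently,
\begin{equation}\label{eq:spindle}
z,\ z+d\in\poly\quad\Longrightarrow\quad z+\spindle(d)\subseteq\poly.
\end{equation}
The cone $\ccone(d)$ is pointed, and each of its extreme rays lies in the kernel of $n-1$ linearly independent rows.
By Carath\'eodory's theorem, $d=\sum_j\mu_jr_j$ with $\mu_j>0$, for at most $\dim\ccone(d)$ vectors $r_j$ on extreme rays.
Every sum $\sum_j\nu_jr_j$ with $0\le\nu_j\le\mu_j$ belongs to $\spindle(d)$.

\section{Proximity with one continuous variable.}\label{sec:main}

Let $N:=n-2$ and $k:=\lfloor\Delta/2\rfloor$.
We use a continuous variable $y$ and integer variables $x_1,\ldots,x_N,v$, and we set $x_0:=0$.
Let $A$ and $b$ be given by the system
\begin{align}
2y&\le1,\label{eq:half}\\
x_i-x_{i-1}+(-1)^iy&\le0\qquad\text{for }i\in[N],\label{eq:chain}\\
v-kx_N&\le0.\label{eq:amplify}
\end{align}
The matrix $A$ is triangular with determinant $2$.

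\begin{lemma}\label{lem:minors}
We have $\Delta(A)\le2k$.
\end{lemma}

\begin{proof}
Let $T$ be the matrix of~\eqref{eq:chain} in the columns $y,x_1,\ldots,x_N$.
Multiply its $i$-th row by $(-1)^i$ and the column of $x_j$ by $(-1)^j$.
The column of $y$ becomes $\one$.
For $j<N$, the column of $x_j$ has ones in rows $j$ and $j+1$ and zeros elsewhere.
The column of $x_N$ has a single one.
A $0/1$ matrix whose ones are consecutive in every column is totally unimodular~\cite[Section 19.3]{Schrijver1986}.
Hence $T$ is totally unimodular.

Now take a square submatrix of $A$.
The column of $v$ is a unit vector, so after expanding along it we may assume that this column is absent.
Then each of the rows~\eqref{eq:half} and~\eqref{eq:amplify} has at most one nonzero entry, namely $2$ and $-k$, respectively.
Expanding along those that are present leaves a submatrix of $T$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
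Let $x^*:=A^{-1}b$.
If a feasible point has slack $0$ in~\eqref{eq:half}, then $y=1/2$.
Its slack in each constraint~\eqref{eq:chain} then lies in $1/2+\Z$, so it is at least $1/2$.
The feasible point $z^*$ given by
\[
y=\tfrac12,\qquad x_i=-\lfloor i/2\rfloor\ \text{ for }i\in[N],\qquad v=kx_N
\]
has slack vector $(0,\frac12,\ldots,\frac12,0)$, which is therefore lexicographically smallest.
Lemma~\ref{lem:lex} provides $c$, and Lemma~\ref{lem:minors} gives $\Delta(A)\le\Delta$.

The points $x^*$ and $z^*$ agree in $y$.
Summing the slacks of~\eqref{eq:chain} shows that they differ by $N/2$ in $x_N$.
Both satisfy~\eqref{eq:amplify} with equality, so they differ by $kN/2$ in $v$.
\qed
\end{proof}

\begin{remark}
The objective plays no essential role.
Adding the constraint $-2y\le-1$ does not change $\Delta(A)$, and afterwards \emph{every} feasible point is at distance at least $kN/2$ from the vertex $x^*$.
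\end{remark}

\section{Proximity in the strictly $\delta$-modular and bimodular cases.}\label{sec:upper}

This section proves Part~1 of Theorem~\ref{thm:half}.
We abbreviate $\Delta_{n-1}:=\Delta_{n-1}(A)$.
If $x^*$ is feasible there is nothing to prove, so we assume that it is not. In particular $x^*\notin\Z^n$.

Let $F$ index the constraints that are tight at $x^*$.
Then $A_F$ has rank $n$, and $c$ is a nonnegative combination of its rows. Hence
\begin{equation}\label{eq:improve}
A_Fx\ge A_Fz\quad\Longrightarrow\quad c^\top x\ge c^\top z.
\end{equation}
Among the optimal solutions of the mixed-integer program, choose $z^*$ to minimize $\one^\top(b_F-A_Fz)$.
The minimum exists because this function has compact sublevel sets on $\poly$.
Set $d:=x^*-z^*$, so that $d\ne\zero$ and $A_Fd\ge\zero$.
In each case we either bound $\|d\|_\infty$ or find an optimal solution close to $x^*$ directly.

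\begin{lemma}\label{lem:exchange}
If $z^*+e\in\poly$ and $A_Fe\ge\zero$, then $\spindle(e)\cap\Z^n=\{\zero\}$.
\end{lemma}

\begin{proof}
Let $h\in\spindle(e)\cap\Z^n$.
The point $z^*+h$ is feasible by~\eqref{eq:spindle}.
We have $A_Fh\ge\zero$, so it is optimal by~\eqref{eq:improve}.
The choice of $z^*$ forces $A_Fh=\zero$, and thus $h=\zero$.
\qed
\end{proof}

The strictly modular case adapts the pigeonhole argument used for pure programs in~\cite{CKPW2022,NSZ2022}.

\begin{proof}[of Theorem~\ref{thm:half}, Part 1, when $A$ is strictly $\delta$-modular]
Write $A=TB$ and set $\Lambda:=B^{-1}\Z^n$.
This lattice contains $\Z^n$ with index $\delta$, and $A_K^{-1}\Z^n=\Lambda$ for every basis $K$.
In particular $x^*\in\Lambda$, so $\delta\ge2$.

Every extreme ray of $\ccone(d)$ contains, up to sign, a column of $A_K^{-1}$ for some basis $K$.
By Cramer's rule we can therefore write
\[
d=\sum_{j=1}^t\mu_jr_j,\qquad t\le n,\quad\mu_j>0,\quad r_j\in\Lambda\cap\ccone(d),\quad\|r_j\|_\infty\le\frac{\Delta_{n-1}}{\delta}.
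\]
If $\sum_j\lfloor\mu_j\rfloor\le\delta-2$, then
\[
\|d\|_\infty<\frac{n+\delta-2}{\delta}\cdot\Delta_{n-1}\le\frac n2\cdot\Delta_{n-1},
\]
where the last inequality is equivalent to $(n-2)(\delta-2)\ge0$.

Otherwise, list $\delta-1$ of the vectors $r_j$, using each at most $\lfloor\mu_j\rfloor$ times.
Let $h_0=\zero,h_1,\ldots,h_{\delta-1}$ be the partial sums of this list.
For $i<l$, the difference $h_l-h_i$ is a nonzero element of $\spindle(d)$, so it is not integral by Lemma~\ref{lem:exchange}.
The $\delta$ partial sums thus represent all classes of $\Lambda/\Z^n$, and $x^*-h_l\in\Z^n$ for some $l$.
This point equals $z^*+(d-h_l)$ with $d-h_l\in\spindle(d)$.
It is therefore optimal by~\eqref{eq:spindle} and~\eqref{eq:improve}.
Its distance from $x^*$ is at most $\frac{\delta-1}{\delta}\Delta_{n-1}<\frac n2\Delta_{n-1}$.
\qed
\end{proof}

For the rest of the section, let $A$ be bimodular.
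Since $b$ is integral and $x^*$ is not, every basis $K\subseteq F$ has $|\det A_K|=2$, and
\[
A_K^{-1}\Z^n=\Lambda:=\Z^n\cup(x^*+\Z^n).
\]
Consider the pointed cone $\mathcal K:=\{x:\ A_Fx\ge\zero\}$, which contains $d$.
On each of its extreme rays, choose a vector that is a column of $A_K^{-1}$ for some basis $K\subseteq F$.
Let $R$ be the set of these vectors. By Cramer's rule, every $r\in R$ satisfies
\begin{equation}\label{eq:rays}
r\in\Lambda,\qquad A_Fr\in\{0,1\}^F,\qquad\|Ar\|_\infty\le1,\qquad\|r\|_\infty\le\frac{\Delta_{n-1}}2.
\end{equation}
Call $r\in R$ \emph{even} if it is integral and \emph{odd} otherwise.
The first part of the next lemma is the observation behind the theorem of Veselov and Chirkov~\cite{VC2009}.

\begin{lemma}\label{lem:bimodular}
~
\begin{enumerate}
\item If $r\in R$ is odd, then $x^*-r\in\poly\cap\Z^n$.
\item Let $\Phi$ be a face of $\mathcal K$ that contains no odd vector of $R$.
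Let $I\subseteq F$ index linearly independent rows such that $\ker A_I$ is the span of $\Phi$.
Then $\gcd A_I\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be odd. Then $r\in x^*+\Z^n$, so $x^*-r$ is integral.
It satisfies the constraints in $F$ because $A_Fr\ge\zero$.
For $i\notin F$ we have
\[
a_i^\top(x^*-r)\le a_i^\top x^*+1<b_i+1.
\]
Both ends are integers, so this constraint holds too.

For the second part, we first show that $\Lambda\cap\Phi\subseteq\Z^n$.
Take a nonzero $u\in\Lambda\cap\Phi$, and let $r\in R$ lie in the smallest face of $\mathcal K$ containing $u$.
The $0/1$ vector $A_Fr$ is supported within the support of the nonnegative integral vector $A_Fu$.
Hence $u-r\in\Lambda\cap\Phi$.
As $r$ is even, induction on $\one^\top A_Fu$ gives $u\in\Z^n$.

Any point of $\Lambda\cap\ker A_I$ can be moved into $\Phi$ by adding a large integer multiple of the integral vector $\sum_{r\in R\cap\Phi}r$.
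It follows that $\Lambda\cap\ker A_I\subseteq\Z^n$.
If $\gcd A_I=1$, then $A_Iz=b_I$ has an integral solution $z$.
But then $x^*-z\in\Lambda\cap\ker A_I\subseteq\Z^n$, contradicting $x^*\notin\Z^n$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:half}, Part 1, when $A$ is bimodular]
The nonnegative coefficient vectors $(\mu_r)_{r\in R}$ with $d=\sum_r\mu_rr$ form a nonempty polytope.
Choose one that maximizes $\mu:=\sum_{r\text{ odd}}\mu_r$, and write
\[
d=e+o,\qquad e:=\sum_{r\text{ even}}\mu_rr,\qquad o:=\sum_{r\text{ odd}}\mu_rr.
\]

Suppose first that $\mu\ge1$.
The point $x^*-o/\mu$ is a convex combination of the points $x^*-r$ with $r$ odd, and these are feasible by Lemma~\ref{lem:bimodular}.
It exceeds $z^*$ by $e+(1-1/\mu)o\in\mathcal K$.
By~\eqref{eq:improve}, one of the points $x^*-r$ is optimal.
Its distance from $x^*$ is at most $\Delta_{n-1}/2$.

Now suppose that $\mu<1$. Then $\|o\|_\infty<\Delta_{n-1}/2$ by~\eqref{eq:rays}, and
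\[
z^*+e=(1-\mu)x^*+\sum_{r\text{ odd}}\mu_r(x^*-r)\in\poly.
\]
Let $\Phi$ be the smallest face of $\mathcal K$ containing $e$.
If $\Phi$ contained an odd $r$, then $e-\varepsilon r\in\Phi$ for some $\varepsilon>0$, and $\mu$ would not be maximal.
So Lemma~\ref{lem:bimodular} applies to $\Phi$ and gives $\gcd A_I\ge2$.
In particular $I\ne\emptyset$, and $\ccone(e)\subseteq\ker A_I$ has dimension at most $n-1$.

Each extreme ray of $\ccone(e)$ lies in $\ker A_K$ for a set $K\supseteq I$ of $n-1$ linearly independent rows.
This kernel is spanned by the vector of signed maximal minors of $A_K$.
By Laplace expansion, these minors are divisible by $\gcd A_I$.
Hence the ray contains a nonzero integral vector of norm at most $\Delta_{n-1}/2$.
Write $e$ as a nonnegative combination of at most $n-1$ such vectors.
By Lemma~\ref{lem:exchange}, every coefficient is less than $1$. We conclude that
\[
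\|d\|_\infty\le\|e\|_\infty+\|o\|_\infty<\frac{n-1}{2}\cdot\Delta_{n-1}+\frac12\cdot\Delta_{n-1}=\frac n2\cdot\Delta_{n-1}.
\]
\qed
\end{proof}

\section{A matching lower bound example.}\label{sec:lower}

In Section~\ref{sec:main} the constraints had slack $1/2$ at $z^*$.
To prove Part~2 of Theorem~\ref{thm:half}, we push almost all slacks close to $1$.

Let $N:=n-3$, which is even, and let $k:=\Delta/2$.
We use a continuous variable $y$ and integer variables $u,x_1,\ldots,x_N,v$.
Let $A$ and $b$ be given by the system
\begin{align}
2u-Ny&\le1,\label{eq:p}\\
(N+1)y-(x_1+\cdots+x_N)&\le0,\label{eq:q}\\
x_i-y&\le0\qquad\text{for }i\in[N],\label{eq:r}\\
v-ky&\le0.\label{eq:s}
\end{align}

\begin{lemma}\label{lem:minors2}
We have $|\det A|=2$ and $\Delta_{n-1}(A)=\Delta(A)=2k$.
\end{lemma}

\begin{proof}
Adding the rows~\eqref{eq:r} to row~\eqref{eq:q} turns the latter into $y\le0$.
The resulting matrix is triangular after reordering, with one diagonal entry $2$ and all others $1$.
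So $|\det A|=2$.

Let $A'$ arise from $A$ by deleting row~\eqref{eq:s} and the column of $v$.
Let $A''$ arise from $A'$ by deleting the column of $y$.
Then $A''$ is block diagonal.
One block is $(2)$, and the other is an identity matrix together with the row $-\one^\top$.
Hence the minors of $A''$ are at most $2$ in absolute value.
Expanding along the column of $y$ shows that the minors of $A'$ are at most $2(3N+1)\le2k$.

Consider a nonzero minor of $A$.
If it uses row~\eqref{eq:s} but not the column of $v$, then it is $\pm k$ times a minor of $A''$.
In every other case it is, up to sign, a minor of $A'$. (The empty minor equals $1$.)
Thus $\Delta(A)\le2k$.
Deleting row~\eqref{eq:q} and the column of $v$ gives a minor of order $n-1$ equal to $\pm2k$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:half}, Part 2]
By Lemma~\ref{lem:minors2}, the square matrix $A$ is strictly $2$-modular and has the required minors.
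The vertex $x^*=A^{-1}b$ has $u=1/2$, and its other coordinates are $0$.

We determine the lexicographically smallest slack vector of a feasible point.
Suppose that the slack of~\eqref{eq:p} is $0$. Then $Ny=2u-1$ is an odd integer.
The slack of~\eqref{eq:q} is
\[
q=(x_1+\cdots+x_N-Ny)-y,
\]
and the term in parentheses is an integer.
Since $N$ is even, $Nq$ is odd, and so $q\ge1/N$.
If $q=1/N$, then $y\in-1/N+\Z$.
In that case the slack of each constraint~\eqref{eq:r} is at least $1-1/N$.

All of these lower bounds are attained by
\[
y=1-N-\frac1N,\qquad u=\frac{N(1-N)}2,\qquad x_1=\cdots=x_N=-N,
\]
and by no other values, because the matrix $A'$ above is invertible.
The last slack is then smallest for $v=\lfloor ky\rfloor$.
Let $z^*$ be this point, and take $c$ from Lemma~\ref{lem:lex}.
Comparing the coordinates $v$ gives
\[
\|x^*-z^*\|_\infty\ge k\left(N-1+\frac1N\right)>\frac{n-4}{2}\cdot\Delta.
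\]
\qed
\end{proof}

\section{Lattice-free polytopes of large width.}\label{sec:width}

To prove Theorem~\ref{thm:width} we use a graph whose odd cycles are all long, although cycles of length $4$ span its real cycle space.
The first property will exclude integer points, and the second will exclude thin directions.
Non-bipartite quadrangulations of the projective plane can have both.
Such graphs are familiar from graph coloring~\cite{Youngs1996}, and they are closely related to the Escher walls that arise in packing odd cycles~\cite{Reed1999}.

Let $k\ge2$ be even and let $s:=k(k+1)$.
Take the grid graph on $\{0,\ldots,k\}\times\{0,\ldots,k+1\}$, which has $s$ unit squares.
Let $p\mapsto\bar p:=(k,k+1)-p$ be its rotation by $180^\circ$.
Form the graph $G$ by identifying each vertex and each edge on the boundary of the rectangle with its image under this rotation.
The boundary has $2(2k+1)$ vertices and as many edges, and none of them is fixed.
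Hence $G$ is connected, with $s+1$ vertices and $2s$ edges.
It has no loops, because
\begin{equation}\label{eq:antipode}
\|p-\bar p\|_1\ge k\qquad\text{for every boundary vertex }p.
\end{equation}

\begin{lemma}\label{lem:girth}
The graph $G$ has a closed walk of length $2k+1$, and every closed walk of odd length in $G$ has length at least $k$.
\end{lemma}

\begin{proof}
A shortest grid path from $(0,0)$ to $(k,k+1)$ gives a closed walk of length $2k+1$.

Now consider a closed walk of odd length $\ell$.
The interior vertices induce a bipartite graph, so the walk visits a boundary vertex.
We start the walk there, and let $p_0$ be a grid vertex representing it.

We construct a walk $p_0,\ldots,p_\ell$ in the grid such that $p_i$ or $\bar p_i$ represents the $i$-th vertex of the given walk.
Suppose $p_i$ has been chosen.
The next step in $G$ is the image of a grid edge from some $q\in\{p_i,\bar p_i\}$ to some $q'$.
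Set $p_{i+1}:=q'$ if $q=p_i$, and $p_{i+1}:=\overline{q'}$ otherwise.

At the end, $p_\ell\in\{p_0,\bar p_0\}$.
The grid is bipartite and $\ell$ is odd, so $p_\ell=\bar p_0$.
Now~\eqref{eq:antipode} gives $\ell\ge k$.
\qed
\end{proof}

Replace every edge of $G$ by two opposite arcs.
Let $E$ be the set of these $4s$ arcs, and let $T$ be their vertex-arc incidence matrix with one row deleted.
Then $T$ is totally unimodular of rank $s$, and $\ker T$ is the space of circulations.

We identify a closed walk with the vector in $\Z^E_{\ge0}$ that counts how often it uses each arc.
For an edge $e$, let $D_e$ be the closed walk formed by its two arcs.
For a unit square $\sigma$, let $Q_\sigma$ and $Q'_\sigma$ be its counterclockwise and its clockwise boundary walk.
Then $\one^\top D_e=2$ and $\one^\top Q_\sigma=\one^\top Q'_\sigma=4$.
If $e_1,\ldots,e_4$ are the edges of $\sigma$, then
\begin{equation}\label{eq:square}
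Q_\sigma+Q'_\sigma=D_{e_1}+D_{e_2}+D_{e_3}+D_{e_4}.
\end{equation}

\begin{lemma}\label{lem:span}
The vectors $D_e$ and $Q_\sigma$ form a basis of the real vector space $\ker T$.
\end{lemma}

\begin{proof}
There are $2s+s=\dim\ker T$ of these vectors, so it suffices to show that they are linearly independent.
Suppose that $\sum_e\alpha_eD_e+\sum_\sigma\beta_\sigma Q_\sigma=\zero$.
Consider the net flow along each edge, to which the vectors $D_e$ contribute nothing.

An interior edge of the grid is traversed in opposite directions by the two squares that contain it.
Hence all $\beta_\sigma$ have a common value $\beta$.
A boundary edge of $G$ has two copies in the grid.
The rotation preserves the counterclockwise direction of the boundary, so the two copies are traversed in the same direction of $G$.
Hence $2\beta=0$.
Finally, the vectors $D_e$ have disjoint supports, so all $\alpha_e$ vanish too.
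\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:width}]
Let $k$ be the largest even integer with $(k+1)^2\le\Delta$, and set $W:=k-1$.
Then $k\ge2$, the number $W$ is odd, and
\begin{equation}\label{eq:params}
s+1\le\Delta,\qquad W>\sqrt\Delta-4.
\end{equation}
Define
\[
X:=\{x\in\R^E:\ Tx=\zero,\ \one^\top x=W,\ x\ge\zero\},\qquad
M:=\begin{pmatrix}T\\ \one^\top\end{pmatrix}.
\]
The polytope $X$ contains the points $\frac W2D_e$, $\frac W4Q_\sigma$, and $\frac W4Q'_\sigma$.
The matrix $M$ has $s+1$ rows, which are linearly independent because $TD_e=\zero$ and $\one^\top D_e\ne0$.
Expanding along the last row shows that its maximal minors are at most $s+1\le\Delta$ in absolute value.

\emph{Inequality form.}
Let $O$ be the closed walk of length $2k+1$ from Lemma~\ref{lem:girth}, and fix an edge $e_0$.
The integral vector
\[
b:=O-\tfrac{k+2}{2}\,D_{e_0}
\]
satisfies $Tb=\zero$ and $\one^\top b=W$.
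Let $n:=3s-1<3\Delta$, and let the columns of $A\in\Z^{E\times n}$ be a basis of the lattice $\ker M\cap\Z^E$.
The injective map $\zeta\mapsto b-A\zeta$ takes $\poly(A,b)$ onto $X$.
The average of the points $\frac W2D_e$ is strictly positive, so $\poly(A,b)$ is a full-dimensional polytope.

Complete $A$ to a unimodular matrix $U=(A\ \ A')$.
Then $MU=(\zero\ \ H)$ with $H$ integral and invertible.
So $M=HM'$, where $M'$ consists of the last $s+1$ rows of $U^{-1}$.
By Jacobi's identity for complementary minors, every $n\times n$ minor of $A$ is, up to sign, a maximal minor of $M'$.
The latter is a maximal minor of $M$ divided by $\det H$.
Hence $\Delta_n(A)\le\Delta$.

\emph{No integer points.}
An integer point of $\poly(A,b)$ gives an integer point of $X$.
This is a nonnegative integral circulation, and so it is a sum of directed cycles of total length $W$.
Since $W$ is odd, one of these cycles has odd length at most $k-1$.
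This contradicts Lemma~\ref{lem:girth}.

\emph{Width.}
Let $\chi\in\Z^n\setminus\{\zero\}$, and define a linear function $\varphi$ on $\ker M$ by $\varphi(A\zeta):=\chi^\top\zeta$.
It is nonzero and takes integer values on $\ker M\cap\Z^E$.
The width of $\poly(A,b)$ in the direction $\chi$ is the maximum of $|\varphi(x-x')|$ over $x,x'\in X$.
By Lemma~\ref{lem:span}, the space $\ker M$ is spanned by the integral vectors
\[
D_e-D_{e_0}\qquad\text{and}\qquad Q_\sigma-2D_{e_0}.
\]

If $\varphi(D_e-D_{e_0})\ne0$ for some $e$, then the points $\frac W2D_e$ and $\frac W2D_{e_0}$ show that the width is at least $W/2$.
Otherwise $\varphi(Q_\sigma-2D_{e_0})\ne0$ for some $\sigma$, while~\eqref{eq:square} gives $\varphi(Q_\sigma+Q'_\sigma-4D_{e_0})=0$.
Therefore
\[
|\varphi(Q_\sigma-Q'_\sigma)|=2\,|\varphi(Q_\sigma-2D_{e_0})|\ge2.
\]
The points $\frac W4Q_\sigma$ and $\frac W4Q'_\sigma$ again show that the width is at least $W/2$.
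By~\eqref{eq:params}, we obtain $w(\poly(A,b))\ge W/2>\sqrt\Delta/2-2$.
\qed
\end{proof}

\end{document}
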